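# On the efficiency of decentralized valve control in meshed district heating networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tree-structured district heating network, opening valves increases the total flow, and uncoordinated valve control delivers the largest possible useful flow. Both properties can fail in meshed networks. This paper bounds the failure independently of network size and topology. We consider stationary networks with one pump and no reverse flow through consumers. The decentralized equilibrium delivers at least 1/2 of the optimal useful flow for arbitrary increasing pressure-loss laws. It delivers at least 3/4 if all losses grow at least linearly with the flow, and at least 23/27 if they grow at least quadratically. Each constant is sharp in its class. Suppose further that supply and return pipes are laid in pairs, and that on loops the two laws of a pair agree within a factor $\kappa$. Then the relative loss is at most $(\kappa-1)/\gamma$ for growth of order $\gamma\ge1$. The linear dependence on $\kappa-1$ cannot be improved for Darcy–Weisbach networks. The same bounds limit the loss of total flow when valves are opened.

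## I. INTRODUCTION

During severe cold, a district heating network may be unable to carry all the water that its consumers request [1]. Each substation normally reacts on its own, opening its valve until the demand is met or the valve saturates. It is then important to know how much more could be delivered if the valves were coordinated.

For trees with mirrored supply and return topology, nothing more could be delivered. Hällström, Agner and Pates [2] proved that opening valves increases the total flow and reduces the flow through any unchanged valve. Agner and Rantzer [3] showed that these two properties make the equilibrium of decentralized anti-windup PI control optimal. Meshed networks are left open in [2]. There the set of attainable flows is not guaranteed to be convex [1, Remark 3].

Earlier work explains why the tree result does not carry over. Granot and Veinott [4] related the signs of flow responses to the cycles of the graph. Calvert and Keady [5] showed that pipe networks can exhibit Braess's paradox unless all components share one power law. A regulated consumer does not follow a power law, since its flow stops growing at its demand. Pfetsch et al. [6] proved that identical supply and return pipes carry identical flows, which reduces a meshed network to a single layer. This reduction needs exact equality, although the two pipes carry water at different temperatures. Blizard and Stockar [7] used a price-of-anarchy metric to partition heating networks for distributed control. To our knowledge, no topology-independent guarantee has been given for the flow delivered by decentralized valve control.

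We give three such guarantees, for stationary single-pump networks without reverse flow through consumers.

1. With increasing loss laws, at least half of the optimal useful flow is delivered. The reason is that water crosses from the supply side to the return side only once. In general traffic networks, by contrast, the severity of Braess's paradox, measured in delay, can grow linearly with the network size [8].
2. If all losses grow with order at least $\gamma\ge1$, the fraction is at least $1-\gamma^\gamma/(\gamma+1)^{\gamma+1}$.
3. If, in addition, the pipes are laid in pairs, the loss is at most linear in their mismatch. For quadratic laws and a mismatch of 5%, at least 97.5% of the optimum is delivered, however many loops there are.

We show that the first two constants are sharp, and that the third bound has the right order for quadratic laws. The proof of the second bound adapts the variational argument used for selfish routing [9], [10]. The first combines a classical comparison principle [11] with a count similar to the greedy bound for two matroids [12]. The third rests on a different observation: the average of the supply and return flows solves a single-layer problem up to a duality gap that is *quadratic* in the mismatch.

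Section II introduces the model. Section III states the results and proves the bounds. Section IV constructs the extremal networks, and Section V discusses what remains open.

## II. MATHEMATICAL MODELING OF MESHED NETWORKS

### A. Graph representation

A network has a supply layer and a return layer. These are disjoint finite connected graphs with roots $0^s$ and $0^r$, and their edges are pipes. Each pipe $e=(i,j)$ has a reference direction and a signed flow $x_e$. Vertex $i$ has pressure $\pi_i$, and the pump imposes $\pi_{0^s}=p_0>0$ and $\pi_{0^r}=0$.

Consumer $l$ joins a supply vertex $l^s$ to a return vertex $l^r$. It has flow $q_l\ge0$ and differential pressure $p_l=\pi_{l^s}-\pi_{l^r}$. We write $Q=\sum_l q_l$ and $z_+=\max(z,0)$.

The network is *paired* if both layers are copies of one rooted graph $\mathcal G=(\mathcal V,\mathcal E)$ and each consumer joins the two copies of a vertex. The return copy of an edge is directed opposite to the supply copy. The networks in [2] are paired, with $\mathcal G$ a tree.

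### B. Hydraulic components

A *law* is a continuous, strictly increasing function that vanishes at zero. Pipe $e$ has a law $f_e$ on $\mathbb R$, and we put $F_e(x)=\int_0^x f_e$.

Consumer $l$ has a valve position $u_l\in[0,1]$, where $0$ means closed. For $u>0$, its pressure loss $g_l(\cdot,u)$ is a law on $[0,\infty)$. For $q>0$, the function $g_l(q,\cdot)$ is continuous and nonincreasing, and tends to infinity as $u\to0$. An example is $g_l=k_lu^{-2}q^2$. Substations block reverse flow.

A law $f$ has *order* $\gamma\ge1$ if
$$|f(sx)|\ge s^\gamma|f(x)|\qquad\text{for all }x\text{ and all }s\ge1 .$$
This is only a lower bound on growth, so steeper laws are included. The Darcy–Weisbach law $kx|x|$ with constant resistance $k$ has order 2. Every odd law that is convex on $[0,\infty)$ has order 1. A network has order $\gamma$ if all $f_e$ and all $g_l(\cdot,u)$ do.

In a paired network, each $e\in\mathcal E$ has two laws $f_e^s$ and $f_e^r$. The *mismatch* is the least $\kappa\in[1,\infty]$ such that
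$$1/\kappa\le f_e^r(z)/f_e^s(z)\le\kappa$$
for all $z\neq0$ and all edges $e$ that lie on a cycle of $\mathcal G$. In particular, trees have $\kappa=1$.

### C. Network properties

A *solution* $S=(\pi,x,q,u)$ conserves flow at every vertex other than the roots, and satisfies
$$
\begin{aligned}
\pi_i-\pi_j&=f_e(x_e)&&\text{for every pipe }e=(i,j),\\
(p_l)_+&=g_l(q_l,u_l)&&\text{if }u_l>0,\\
q_l&=0&&\text{if }u_l=0 .
\end{aligned}\tag{1}
$$
For two solutions $S$ and $S'$, summation by parts gives
$$p_0Q'=\sum_e f_e(x_e)x_e'+\sum_l p_lq_l'. \tag{2}$$
For $S'=S$ this is the power balance, in which every term is nonnegative.

Let $a_i=p_0-\pi_i$ be the pressure drop at a supply vertex, and $b_i=\pi_i$ the drop at a return vertex. With $a_l=a_{l^s}$ and $b_l=b_{l^r}$, we have $p_l=p_0-a_l-b_l$. Any vector $q$ determines the pipe flows and the drops. Indeed, the pipe equations are the optimality conditions for minimizing the strictly convex, coercive function $\sum_eF_e(x_e)$ subject to conservation, as in classical network theory [13].

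Now give each consumer a demand $d_l>0$. A *decentralized equilibrium* is a solution in which every consumer satisfies
$$q_l=d_l,\qquad\text{or}\qquad q_l<d_l\ \text{ and }\ u_l=1. \tag{3}$$
This is the steady-state condition for the decentralized controller in [3].

Such an equilibrium exists, and its flows are unique. To see this, minimize
$$\sum_eF_e(x_e)+\sum_l\int_0^{q_l}\big(g_l(z,1)-p_0\big)\,dz \tag{4}$$
over conserved flows with $0\le q\le d$. There is a unique minimizer, and the multipliers of the conservation constraints are pressures. The optimality conditions consist of the pipe equations and the following conditions on the consumers: $p_l\le0$ if $q_l=0$, $p_l=g_l(q_l,1)$ if $0<q_l<d_l$, and $p_l\ge g_l(d_l,1)$ if $q_l=d_l$. In the last case, throttling the valve gives equality. These conditions are therefore equivalent to (1) and (3).

We denote the total flow at this equilibrium by $Q_{\rm dec}$. Our benchmark is the largest *useful flow*
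$$Q_{\rm opt}=\sup\sum_l\min(q_l,d_l),$$
where the supremum runs over all solutions with pump pressure at most $p_0$. If all substations cool the water by the same fixed amount, useful flow is proportional to useful heat.

### D. Illustrative example

Let $p_0=33$. Take Darcy–Weisbach pipes $0^s\to A_1$ and $B_1\to0^r$ with resistance 1, and $0^s\to A_2$ and $B_2\to0^r$ with resistance $17/256$. Five consumers join
$$(A_1,B_1),\quad(A_1,B_2),\quad(A_2,B_1),\quad(0^s,B_2),\quad(A_2,0^r).$$
Their demands are $(4,3,3,16,16)$, and $g_l=q^2/(500u^2)$.

The decentralized equilibrium has $q=(4,0,0,16,16)$ and $p=(1,0,0,16,16)$, so $Q_{\rm dec}=36$. If the first valve is closed, $q=(0,3,3,16,16)$ becomes attainable. It gives $p_2=p_3=7/256>9/500$ and $p_4=p_5>9$. Hence $Q_{\rm opt}\ge38$, and coordination helps even though every law is quadratic.

## III. MAIN RESULTS

The first theorem extends the two inequalities of [2] in quantitative form. Put
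$$\beta_\gamma=\max_{0\le s\le1}s^\gamma(1-s)=\frac{\gamma^\gamma}{(\gamma+1)^{\gamma+1}},$$
so that $\beta_1=1/4$ and $\beta_2=4/27$.

**Theorem 1.** *Let $S$ and $S'$ be solutions for a network as in Section II, with $p_0\ge p_0'$. Suppose that every consumer has $u_l\ge u_l'$ or $q_l\ge q_l'$. Then $Q\ge\alpha Q'$, where one may take*

- *(a) $\alpha=1/2$ in every network;*
- *(b) $\alpha=1-\beta_\gamma$ if the network has order $\gamma\ge1$;*
- *(c) $\alpha=1-(\kappa-1)/\gamma$ if the network has order $\gamma\ge1$ and is paired with mismatch $\kappa<\infty$.*

*In case (c), suppose further that $p_0=p_0'$. Let $U$ be the set of consumers with $u_l=u_l'$ and $q_l'>0$. Then*
$$\sum_{l\in U}p_l'q_l'\left(\frac{q_l}{q_l'}-1\right)_+^2\le\left(\frac{\kappa-1}{2\gamma}\right)^2p_0\,(Q+Q'). \tag{5}$$

Inequality (5) bounds the relative gain through unchanged valves, in a mean square weighted by hydraulic power. The next two theorems concern control.

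**Theorem 2.** *In each of the cases (a)–(c), and for all demands, $Q_{\rm dec}\ge\alpha\,Q_{\rm opt}$.*

**Theorem 3.** *(i) The infimum of $Q_{\rm dec}/Q_{\rm opt}$ over all networks and demands is $1/2$. For each $\gamma\ge1$, the infimum over networks of order $\gamma$ is $1-\beta_\gamma$. Both infima are unchanged if only paired networks, with unrestricted mismatch, are allowed.*

*(ii) There is a constant $c>0$ and a family of paired five-consumer networks, with all laws quadratic and with mismatch $\kappa\downarrow1$, such that $Q_{\rm dec}\le(1-c(\kappa-1))\,Q_{\rm opt}$.*

*Remark 1.* The total tracking error $\sum_l|q_l-d_l|$ equals $\sum_ld_l-Q_{\rm dec}$ at the decentralized equilibrium. It is at least $\sum_ld_l-Q_{\rm opt}$ for every valve setting. Coordination can thus reduce it by at most $(1-\alpha)Q_{\rm opt}$.

*Remark 2.* The networks that approach $1-\beta_\gamma$ contain some pipes that are steeper than order $\gamma$ requires. If all laws are exactly quadratic and the mismatch is unrestricted, we only determine that the worst ratio lies between $23/27$ and $18/19$. The upper value comes from Section II-D.

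The proofs use two lemmas. The first is the classical comparison principle for one layer, see [11].

**Lemma 1.** *Let consumer flows $q,q'$ produce supply drops $a,a'$. If $\mathcal A=\{l:a_l>a_l'\}$ is nonempty, then $\sum_{l\in\mathcal A}(q_l-q_l')>0$. The same holds for the return drops.*

*Proof.* The set $X=\{i:a_i>a_i'\}$ is nonempty and does not contain the root. So at least one pipe joins $X$ to its complement. Along each such pipe, the pressure difference toward $X$ is strictly larger for $q$ than for $q'$. The flow into $X$ is therefore strictly larger too. The net flow into $X$ equals the total flow of the consumers in $\mathcal A$. The return layer is treated in the same way, with directions reversed. ∎

For the second lemma, consider a paired network of order $\gamma$. For $e=(i,j)\in\mathcal E$, let $x_e$ and $y_e$ be the supply and return flows. With $p_i=\pi_{i^s}-\pi_{i^r}$, put
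$$m_e=\tfrac12(x_e+y_e),\qquad h_e=p_i-p_j=f_e^s(x_e)+f_e^r(y_e).$$
Both $x$ and $y$ are flows in $\mathcal G$ that deliver $q$ from the root. Hence $x-y$ is a circulation, and every function $\psi$ on $\mathcal V$ satisfies
$$\psi_0Q=\sum_{e=(i,j)}(\psi_i-\psi_j)m_e+\sum_l\psi_lq_l. \tag{6}$$

Let $H_e=F_e^s+F_e^r$, and denote convex conjugates by a star. They are finite, since laws of order $\gamma$ are unbounded in both directions. Define the duality gap
$$\Gamma_e(m,h)=H_e(m)+H_e^*(h)-mh\ \ge0 .$$
Expanding $\Gamma_e(m',h)+\Gamma_e(m,h')\ge0$ gives
$$(h-h')(m'-m)\le\Gamma_e(m,h)+\Gamma_e(m',h'). \tag{7}$$
Since the right side is nonnegative, (7) remains true if its left side is multiplied by a number in $[0,1]$.

**Lemma 2.** *For a solution in case (c), let $W=\sum_e\big(x_ef_e^s(x_e)+y_ef_e^r(y_e)\big)$. For every $\tau\ge0$,*
$$\sum_e\Gamma_e\big(m_e,(1+\tau)h_e\big)\le\left(\frac{(\kappa-1)^2}{4\gamma}+\frac{\tau^2}{2\gamma}\right)W .$$

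*Proof.* The vectors $(f_e^s(x_e))_e$ and $(f_e^r(y_e))_e$ are potential differences on $\mathcal G$. Both are therefore orthogonal to the circulation $x-y$, which gives $\sum_em_eh_e=W$.

Put $\sigma=1+\tau$. The definition of the conjugate gives
$$H_e^*(\sigma h_e)\le (F_e^{s})^*\big(\sigma f_e^s(x_e)\big)+(F_e^{r})^*\big(\sigma f_e^r(y_e)\big).$$
The sum in the lemma is thus at most
$$\sum_{e\in\mathcal E}D_e+\sum_{\text{pipes}}\Big[F(z)+F^*(\sigma f(z))-\sigma zf(z)\Big],$$
where $D_e=H_e(m_e)-F_e^s(x_e)-F_e^r(y_e)$. The second sum runs over both layers, and $f$ and $z$ denote the law and flow of each pipe.

Each bracket vanishes at $\sigma=1$. For $\sigma\ge1$, its derivative is
$$f(z)\big(f^{-1}(\sigma f(z))-z\big)\le zf(z)\,(\sigma^{1/\gamma}-1)\le zf(z)\,\frac{\sigma-1}{\gamma},$$
because $|f(\sigma^{1/\gamma}z)|\ge\sigma|f(z)|$. The brackets therefore sum to at most $\tau^2W/(2\gamma)$.

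It remains to bound $D_e$. We omit the index $e$. If the edge lies on no cycle, then $x=y$ and $D=0$. If $m=0$, then $D\le0$. Otherwise, by reversing the edge and exchanging the two laws if necessary, we may assume $m>0$, $x=m(1+v)$ and $y=m(1-v)$ with $v\ge0$. Then
$$D=m\int_0^v\Big[f^r\big(m(1-t)\big)-f^s\big(m(1+t)\big)\Big]dt .$$
The integrand is negative for $t\ge1$. For $t<1$, the order and mismatch conditions bound it by
$$f^s(m)(1-t)^\gamma\left[\kappa-\Big(\frac{1+t}{1-t}\Big)^\gamma\right]\le f^s(m)\,(\kappa-1-2\gamma t)_+ .$$
Here we used $\big(\frac{1+t}{1-t}\big)^\gamma\ge(1+2t)^\gamma\ge1+2\gamma t$. Integrating and using $m\le x$, we obtain
$$D\le\frac{(\kappa-1)^2}{4\gamma}\,xf^s(x).$$
Summing over the edges completes the proof. ∎

*Proof of Theorem 1.* Suppose that $q_l<q_l'$. Then $u_l\ge u_l'>0$, so $p_l\le g_l(q_l,u_l)\le g_l(q_l,u_l')$, while $p_l'=g_l(q_l',u_l')$. Hence
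$$q_l<q_l'\ \Longrightarrow\ p_l<p_l', \tag{8}$$
and in a network of order $\gamma$,
$$q_l<q_l'\ \Longrightarrow\ p_l\le(q_l/q_l')^\gamma\,p_l'. \tag{9}$$

*Case (a).* Let $N=\sum_l(q_l-q_l')_+$ be the flow gained and $L=\sum_l(q_l'-q_l)_+$ the flow lost. By (8) and $p_0\ge p_0'$, a consumer who loses flow has $a_l+b_l>a_l'+b_l'$. It therefore belongs to $\{l:a_l>a_l'\}$ or to $\{l:b_l>b_l'\}$.

By Lemma 1, the flow lost within either set is at most the flow gained within it, which is at most $N$. Thus $L\le2N$, and
$$Q'-Q=L-N\le N\le Q.$$

*Case (b).* Equation (2) gives
$$p_0(Q'-Q)=\sum_ef_e(x_e)(x_e'-x_e)+\sum_lp_l(q_l'-q_l).$$
A pipe term can be positive only if $x_e=sx_e'$ with $0<s<1$. In that case it is at most $s^\gamma(1-s)x_e'f_e(x_e')$. So every pipe term is at most $\beta_\gamma x_e'f_e(x_e')$.

A consumer term is nonpositive if $q_l\ge q_l'$, because $q_l>0$ implies $p_l>0$. Otherwise (9) bounds it by $\beta_\gamma p_l'q_l'$. The power balance for $S'$ now gives
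$$p_0(Q'-Q)\le\beta_\gamma p_0'Q'\le\beta_\gamma p_0Q'.$$

*Case (c).* We may assume $Q<Q'$. Fix $\tau>0$ and define
$$P=(1+\tau)p_0-p_0'\ge\tau p_0,\qquad\psi_i=\min\big\{P,\ \big((1+\tau)p_i-p_i'\big)_+\big\}.$$
Then $\psi_0=P$. Applying (6) to both solutions gives
$$P(Q'-Q)=\sum_{e=(i,j)}(\psi_i-\psi_j)(m_e'-m_e)+\sum_l\psi_l(q_l'-q_l). \tag{10}$$

Truncation is nondecreasing and 1-Lipschitz. So $\psi_i-\psi_j=\theta_e\big((1+\tau)h_e-h_e'\big)$ for some $\theta_e\in[0,1]$. By (7) and Lemma 2, the first sum in (10) is at most
$$\frac{(\kappa-1)^2}{4\gamma}(W+W')+\frac{\tau^2}{2\gamma}W .$$

In the second sum, only consumers with $q_l<q_l'$ can contribute positively. If such a consumer has $q_l=0$, then $p_l\le0<p_l'$ and $\psi_l=0$. Otherwise write $q_l'=(1+z)q_l$. By (9), $p_l'\ge(1+\gamma z)p_l$, so the term is at most
$$p_lq_l\,z(\tau-\gamma z)_+\le\frac{\tau^2}{4\gamma}\,p_lq_l .$$

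The power balances give $W+\sum_lp_lq_l=p_0Q\le p_0Q'$ and $W'\le p_0Q'$. Substituting into (10), we obtain
$$\tau(Q'-Q)\le\frac{(\kappa-1)^2+\tau^2}{2\gamma}\,Q'.$$
Take $\tau=\kappa-1$ if $\kappa>1$, and let $\tau\to0$ if $\kappa=1$.

*Inequality (5).* Use instead $\psi_i=(p_i-p_i')_+$, so that $\psi_0=0$. Equations (6) and (7), together with Lemma 2 at $\tau=0$, give
$$\sum_l\psi_l(q_l-q_l')\le\frac{(\kappa-1)^2}{4\gamma}\,p_0(Q+Q').$$
By (8), every term on the left is nonnegative. If $l\in U$ and $q_l=(1+z)q_l'$ with $z>0$, then $p_l\ge(1+\gamma z)p_l'$. That term is thus at least $\gamma p_l'q_l'z^2$, and (5) follows. ∎

*Proof of Theorem 2.* Take any solution $S''$ with pump pressure at most $p_0$. Keep its pump pressure and reduce its consumer flows to $q_l'=\min(q_l'',d_l)$. By Lemma 1, no consumer's drop increases in either layer. Hence, whenever $q_l'>0$,
$$p_l'\ge p_l''\ge g_l(q_l',u_l'').$$
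Throttling these valves and closing the others turns $q'$ into a solution $S'$.

By (3), the decentralized equilibrium has $u_l=1$ or $q_l=d_l\ge q_l'$ for every $l$. Theorem 1 therefore gives $Q_{\rm dec}\ge\alpha\sum_l\min(q_l'',d_l)$. ∎

## IV. EXTREMAL NETWORKS

This section proves Theorem 3. A flow vector is attainable whenever $p_l\ge g_l(q_l,1)$ for every consumer with $q_l>0$. We call it *strictly attainable* if these inequalities are strict.

### A. Three-consumer Network

This example is a version of Braess's network. Let $p_0=5$ and $0<\varepsilon<1$. Take a supply pipe $0^s\to A$ and a return pipe $B\to0^r$, each with $f(1)=1$ and $f(1+\varepsilon)=2$. There are three consumers with unit demands. One joins $A$ to $B$ and has $g(1,1)=1$. The others join $A$ to $0^r$ and $0^s$ to $B$, and have $g(\varepsilon,1)=3$ and $g(1,1)=7/2$.

The flows $(1,\varepsilon,\varepsilon)$ give differential pressures $(1,3,3)$ and form the decentralized equilibrium. The flows $(0,1,1)$ give the last two consumers pressure 4, so they are strictly attainable. Thus $Q_{\rm dec}/Q_{\rm opt}\le1/2+\varepsilon$.

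### B. Large Network

Fix $\gamma\ge1$, let $p_0=1$, and put
$$\rho=\frac{\gamma}{\gamma+1},\qquad r=1-\rho\le\rho,\qquad\ell=\rho^\gamma,$$
so that $\beta_\gamma=r\ell$. Fix $n$, and choose $z_1\in(0,1)$ such that $z_1-j\ell\notin\mathbb Z$ for $1\le j\le n$. Let $w_j$ be the fractional part of $z_j-\ell$, and let $z_{j+1}=w_j+\varepsilon$. For sufficiently small $\varepsilon\in(0,1/n)$, all these numbers lie in $(0,1)$.

The network has $n$ cells. Cell $j$ has supply vertices $O_j,T_j$ at pressures $z_j,w_j$, and a return vertex $I_j$ at pressure $w_j$. If $z_j<\ell$, it also has a return vertex $R_j$ at pressure $z_j$. The table lists all components, with two flows for each.

| Location | Component | Connection | First flow | Second flow |
|---|---|---|---|---|
| Cell with $z_j>\ell$ | steep pipe | $0^s\to O_j$ | $1$ | $1$ |
| | plain pipe | $O_j\to T_j$ | $\rho$ | $1$ |
| | steep pipe | $I_j\to0^r$ | $r$ | $r$ |
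| | consumer | $T_j\to0^r$ | $\rho$ | $\rho$ |
| | consumer | $T_j\to I_j$ | $0$ | $r$ |
| Cell with $z_j<\ell$ | plain pipes | $0^s\to T_j$, $R_j\to0^r$ | $\rho$ | $1$ |
| | steep pipes | $T_j\to O_j$, $I_j\to R_j$ | $r$ | $r$ |
| | consumer (omitted if $\gamma=1$) | $T_j\to R_j$ | $\rho-r$ | $\rho-r$ |
| | consumers | $T_j\to I_j$, $O_j\to R_j$ | $0$ | $r$ |
| Links | consumers | $O_{j+1}\to I_j$ for $j<n$, $O_1\to0^r$, $0^s\to I_n$ | $r$ | $0$ |

Both flows are conserved, and each layer is a tree. Plain pipes have laws $kx|x|^{\gamma-1}$, and steep pipes have laws $kx|x|^{M-1}$ with $M\ge\gamma$. Each coefficient $k>0$ is chosen so that the first flow produces the stated pressures. The demand of a consumer is the larger of its two flows.

Under the first flow, each consumer either receives its demand at positive differential pressure, or receives nothing at zero differential pressure. With $g_l=k_0u^{-2}q^\gamma$ and $k_0$ small, this is the decentralized equilibrium.

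Let $\nu$ be the number of cells with $z_j<\ell$. Since $w_n=z_1-n\ell+(n-1)\varepsilon+\nu$, we have $\nu\ge n\ell-2$. Therefore
$$Q_{\rm dec}=n\rho-\nu r+(n+1)r\le n(1-\beta_\gamma)+3r .$$

Now multiply the second flow by $1-\varepsilon$. Under the first flow, the plain pipes of a cell had total pressure drop $\ell=\rho^\gamma$. They now have total drop $(1-\varepsilon)^\gamma$. Each steep pipe now has drop at most $(1-\varepsilon)^M$. Every consumer with positive flow thus has
$$p_l\ge1-(1-\varepsilon)^\gamma-2(1-\varepsilon)^M .$$
Choose $M$ large enough to make this positive, and then choose $k_0$ small. The scaled flow is strictly attainable, so $Q_{\rm opt}\ge(1-\varepsilon)n$. Letting $n\to\infty$ shows that $1-\beta_\gamma$ cannot be improved.

### C. Paired Versions

Both constructions can be approximated by paired networks. To form $\mathcal G$, identify the roots of the two layers. Then add one vertex for each consumer $l$, joined by edges to $l^s$ and $l^r$, and move the consumer to that vertex.

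Each original pipe keeps its law in its original layer. The supply pipe from $l^s$ to the new vertex, and the return pipe from the new vertex to $l^r$, get the law $\Lambda^{-1}x|x|^{\gamma-1}$. All remaining pipes get the law $\Lambda x|x|^{\gamma-1}$, and we call them blocked. For the network of Section IV-A, take $\gamma=1$ in these laws.

Let $\Lambda\to\infty$. Pipe flows are bounded by $\sum_ld_l$, since water cannot circulate around a cycle within a layer. Inserting the original equilibrium in (4) shows that the new minimum is at most the original minimum plus $o(1)$. The flows in blocked pipes therefore tend to zero, and every limit point minimizes (4) for the original network. By uniqueness, $Q_{\rm dec}$ converges to its original value.

The same argument applies with $q$ fixed at the strictly attainable comparison flow. The pipe flows converge. So do the consumer pressures, which are determined along unblocked paths. The comparison flow thus remains attainable for large $\Lambda$. Together with Theorem 2, this proves Theorem 3(i).

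### D. Nearly Symmetric Network

Let $\mathcal G$ consist of the path $1,2,3,4,5$ and a root joined to vertices $1,2,4,5$. Place a consumer at each of the five path vertices. Define
$$\eta'=(43.5,\ 1259.5,\ 16,\ 504.5),\qquad\eta=(40.5,\ 1260.5,\ 2,\ 503.5),$$
with $\eta_0=\eta_5=\eta_0'=\eta_5'=0$. Put $v_1'=0$ and $v_{i+1}'=v_i'+(\eta_i')^2/252$, and let
$$v=v'+(-3,-4,6,5,1).$$
The numbers $(\eta_i^2-(\eta_i')^2)/252$ are $-1,10,-1,-4$, so also $v_{i+1}=v_i+\eta_i^2/252$. For $i\ne3$, let $\mu_i=\eta_i'-\eta_{i-1}'-v_i'$. Finally, put
$$J'=(0,\ 0,\ 1243.5,\ 0,\ 0),\qquad J=J'+(0,-8,15,-8,0).$$
Direct substitution shows that both $(v,\eta,J)$ and $(v',\eta',J')$ satisfy
$$
\begin{aligned}
\mu_i+v_i+\eta_{i-1}-\eta_i&=J_i\quad(i\ne3),\qquad \eta_2-\eta_3=J_3,\\
\eta_i&=\sqrt{252\,(v_{i+1}-v_i)}\quad(1\le i\le4).
\end{aligned}\tag{11}
$$

For small $\delta>0$, all pipes are given Darcy–Weisbach laws. The path pipes have resistance $1/(126\delta)$ in both layers. The pipe between the root and vertex $i$ has resistance $(1+\delta\mu_i)^{-2}$ in the supply layer and $(1+\delta\mu_{6-i})^{-2}$ in the return layer. Hence $\kappa=1+O(\delta)$.

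Prescribe $q_i=1+\delta J_i$ for $i\ne3$ and $q_3=\delta J_3$, and define $q'$ in the same way from $J'$. Write the supply drops as $a_i=1+2\delta\tilde v_i$ and the path flows as $\delta\tilde\eta_i$. The supply equations are then (11) in the unknowns $\tilde v,\tilde\eta$, with $\mu_i+\tilde v_i$ replaced by
$$\frac{(1+\delta\mu_i)\sqrt{1+2\delta\tilde v_i}-1}{\delta}.$$
This expression extends smoothly to $\mu_i+\tilde v_i$ at $\delta=0$.

Eliminate $\tilde\eta$. At $\delta=0$, the Jacobian in $\tilde v$ at either solution of (11) is $\operatorname{diag}(1,1,0,1,1)$ plus a path Laplacian with positive weights. It is positive definite. The implicit function theorem gives
$$a_i=1+2\delta v_i+O(\delta^2),\qquad a_i'=1+2\delta v_i'+O(\delta^2).$$

Both $q$ and $q'$ are invariant under $i\mapsto6-i$. The return drops are therefore $b_i=a_{6-i}$ and $b_i'=a_{6-i}'$. Let $p_0=2+C\delta$, with $C$ a sufficiently large constant. All consumer pressures are then positive and of size $O(\delta)$, and
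$$p_2'-p_2=p_4'-p_4=2\delta(-4+5)+O(\delta^2)=2\delta+O(\delta^2).$$

Take $d_i=\max(q_i,q_i')$ and $g_i=k_iu^{-2}q^2$. Choose $k_2=k_4=p_2/q_2^2$, and choose the other $k_i$ small. Under $q$, consumers 2 and 4 are fully open, and the others receive their demands. So $q$ is the decentralized equilibrium. Moreover,
$$k_2(q_2')^2=\frac{p_2}{(1-8\delta)^2}=p_2+O(\delta^2)<p_2'$$
for small $\delta$, so $q'$ is attainable.

We have $Q_{\rm dec}=Q'-\delta$ and $Q_{\rm opt}\ge Q'=4+O(\delta)$. Hence $Q_{\rm dec}/Q_{\rm opt}\le1-\delta/5$ for small $\delta$. Theorem 2 then forces $\kappa>1$. Since $\kappa-1=O(\delta)$, Theorem 3(ii) follows. ∎

The resulting constant $c$ is small. The example establishes only the order of the dependence on $\kappa-1$.

## V. CONCLUSION

For stationary single-pump networks without reverse flow through consumers, we bounded the useful flow that is lost when valves are not coordinated. The bounds hold for every topology. The worst ratio is exactly $1/2$ for increasing laws, and exactly $1-\beta_\gamma$ for laws of order $\gamma\ge1$. In paired Darcy–Weisbach networks, an arbitrarily small mismatch can destroy the exact optimality known for trees, but the relative loss never exceeds $(\kappa-1)/2$. Coordination in such networks can redistribute a shortage, but it can do little to reduce it when the pipes are well matched.

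### A. Future Work

The exact worst ratio for purely quadratic laws remains open, as does the best coefficient of $\kappa-1$. Our results concern equilibria and make no claim about controller transients. Networks with several producers, and heat losses that make the value of a unit of flow depend on its location, are also outside the present model.
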